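# The Exact Penalty Principle without Cone-Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's exact penalty principle for vector optimization requires one vector of the ordering cone to control all increments of the objective. If the cone has empty interior, Lipschitz continuity in norm need not provide such a vector. For a closed feasible set and a Banach space ordered by a closed pointed convex cone, we characterize the merit functions that are exact for every norm-Lipschitz objective. The only further assumption is that the merit function is bounded on some ball of infeasible points. Exactness means equality of the upper images, which implies equality of the solution sets for all larger penalty parameters. For objectives of $n\ge2$ variables with values in an infinite dimensional $L^p$, $1\le p<\infty$, the conditions are $p>n$ and an error bound with $p$-summable local constants. For bounded problems in $R^n$ we also give conditions on the smoothness of the objective under which powers of the distance function are exact, and show that they are sharp in $L^p(R^n)$, $1<p<\infty$.

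**Key words:** Exact penalty, vector optimization, cones with empty interior, error bounds, Banach lattices

**MSC2020 subject classification:** 90C29, 90C48, 46B42

## 1 Introduction

Let $X$ be a normed space, $C\subset S\subset X$, and let $W$ be ordered by a pointed convex cone $P$. A *merit function* is a function $\psi:S\to[0,\infty)$ whose zero set is $C$. Exact penalization replaces the minimization of $f:S\to W$ over $C$ by the minimization of $f+L\psi e$ over $S$, where $e\in P\setminus\{0\}$.

Clarke [3, Proposition 2.4.3] showed that the distance function $d_C$ serves this purpose for scalar Lipschitz objectives. Ye [12, Theorems 3.1 and 4.1] proved the following vector version, in which her cone $K$ is our $-P$.

**Theorem 1.1 (Ye's exact penalty principle)** *Let $C$ be closed and let $\psi\ge d_C$ be a merit function. Suppose that there are $L_f>0$ and a unit vector $e\in P$ such that*
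$$f(x')\le f(x)+L_f\|x'-x\|e\qquad\forall x,x'\in S.\tag{1}$$
*Then, for $L>L_f$, the minimizers of $f$ on $C$ are exactly the minimizers of $f+L\psi e$ on $S$.*

Condition (1) is called $K$-Lipschitz continuity. It follows from Lipschitz continuity in norm when $\operatorname{int}P\ne\emptyset$. In $L^p$ it is much stronger. For example, for a random cost it requires a Lipschitz bound in almost every scenario, rather than a Lipschitz bound in the $p$th mean. This paper determines what remains of the principle without (1).

The closest earlier work is that of Cheng and Mao [2]. They extend Ye's principle to non-solid cones in separable spaces by passing to the subspace generated by an order interval, renormed so that the cone becomes solid. Here the objective is measured in the original norm, and the direction $e$ has to be constructed. Other penalization results for vector and set-valued problems appear in [1, 5]. For a single given objective, exactness is characterized by calmness-type conditions: see [6] for vector problems and [4, 7] for scalar ones. Our criterion involves only the constraints and the spaces.

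We call $\psi$ *exact for $f$* if there is $e\in P\setminus\{0\}$ such that
$$\forall x\in S\quad\exists z\in C:\qquad f(z)\le f(x)+\psi(x)e.\tag{2}$$
This says that the upper images $f(C)+P$ and $(f+\psi e)(S)+P$ are equal. It implies the conclusion of Theorem 1.1 for all $L>1$. For compact $S$, continuous $f$ and lower semicontinuous $\psi$, exactness is equivalent to equality of the solution sets for some $e$ (Lemma 2.1). As in Theorem 1.1, $e$ may depend on $f$.

Call $A\subset S\setminus C$ *separated* if $\|a-b\|\ge\frac12\max\{d_C(a),d_C(b)\}$ for all distinct $a,b\in A$. Our main result, Theorem 4.1, applies to any Banach space with a closed pointed convex cone. In $L^p$ it takes the following form.

**Theorem 1.2 (Exact penalty principle in $L^p$)** *Let $X=R^n$ with $n\ge2$, and let $W$ be an infinite dimensional $L^p$ space, $1\le p<\infty$, with its usual order. Let $C\neq\emptyset$ be closed in $S$, and let $\psi$ be a merit function that is bounded on some ball contained in $S\setminus C$. Then $\psi$ is exact for every Lipschitz $f:S\to W$ if and only if $p>n$, the ratio $d_C/\psi$ is bounded on $S\setminus C$, and*
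$$\sum_{a\in A}\Big(\frac{d_C(a)}{\psi(a)}\Big)^p<\infty\qquad\text{for every separated set }A.$$

For bounded $S$ and $p>n$, the penalty $d_C^{1-n/p}$ is exact for all Lipschitz objectives, and no larger exponent works for all $C$ (Corollary 5.1). Section 3 treats objectives of any Hölder smoothness. It shows that $d_C$ itself is exact for whole classes of objectives in which (1) fails.

The tools have classical origins. Section 3 adapts Kolmogorov's chaining argument (see Talagrand [11]) to ordered spaces. Separated sets are a substitute for the Whitney decomposition, and the counterexamples at critical exponents are modelled on the familiar unbounded Sobolev functions (see [10]). The threshold $p>n$ and the exponent $1-n/p$ are those of Morrey's inequality. What is new, to our knowledge, is the characterization of exact merit functions and the sharp dependence on the feasible set.

From now on $W$ is a Banach space, $P\ne\{0\}$ is a closed pointed convex cone, and $C$ is nonempty and closed in $S$. The word "Lipschitz" refers to norms. We write $B(a,r)$ for an open ball of $X$. The space $R^n$ carries the maximum norm $|\cdot|$ in Sections 3 and 5 and in the proof of Theorem 4.2. The letter $c$ denotes positive constants that may change from line to line but do not depend on running indices or points.

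## 2 Preliminaries

### 2.1 Preliminary results on exactness

We write $w\le w'$ if $w'-w\in P$, and $w<w'$ if in addition $w\ne w'$. For a map $F$ and a set $Z$, let $\operatorname{Min}(F,Z)$ be the set of $\bar x\in Z$ for which no $x\in Z$ satisfies $F(x)<F(\bar x)$.

**Lemma 2.1** *(i) If (2) holds with $e\in P\setminus\{0\}$, then $\operatorname{Min}(f+L\psi e,S)=\operatorname{Min}(f,C)$ for all $L>1$.*

*(ii) Let $S$ be compact, $f$ continuous and $\psi$ lower semicontinuous. If $\operatorname{Min}(f+\psi e,S)\subset C$ for some $e\in P$, then $\psi$ is exact for $f$.*

**Proof.** (i) Put $F=f+L\psi e$, so that $F=f$ on $C$. If $x\notin C$, the point $z$ in (2) satisfies $F(z)<F(x)$. Hence $\operatorname{Min}(F,S)\subset\operatorname{Min}(f,C)$. Conversely, if $\bar x\in C$ and $F(x)<F(\bar x)$ for some $x\in S$, then $f(z)\le F(x)<f(\bar x)$. Since $P$ is pointed, $f(z)<f(\bar x)$, so $\bar x\notin\operatorname{Min}(f,C)$.

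(ii) Put $F=f+\psi e$ and $S_x=\{y\in S:F(y)\le F(x)\}$. If $y_k\in S_x$ and $y_k\to y$, then $f(y)+te\le F(x)$ for every $t<\psi(y)$. Hence $y\in S_x$, and $S_x$ is compact.

By compactness and Zorn's lemma, the family $\{S_y:y\in S_x\}$ has a member $S_z$ that is minimal under inclusion. Then $z\in\operatorname{Min}(F,S)\subset C$ and $f(z)\le F(x)$. This is (2). If $e=0$, replace it by any nonzero element of $P$. ■

**Remark 2.1** Under the assumptions of Theorem 1.1, (2) holds with $L'e$ in place of $e$ for every $L'>L_f$. Thus Lemma 2.1(i), which does not use closedness of $P$, contains that theorem.

In [12] the equivalence is also stated for non-closed $C$ when $K\setminus\{0\}$ is open. That statement requires the point to be feasible. For $S=R$, $C=(0,1]$, $f(x)=x$ and $L>1$, the function $f+Ld_C$ is minimized at $0\notin C$. This is why we assume that $C$ is closed in $S$.

### 2.2 Preliminary results on order bounds

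For a nonempty set $E\subset W$ put
$$\nu(E)=\inf\{\|u\|:\ \pm w\le u\ \text{ for all }w\in E\},\qquad\inf\emptyset=\infty.$$
We call such a vector $u$ a *majorant* of $E$. It necessarily belongs to $P$.

Let $\Phi(N)$ be the supremum of $\nu(E)$ over all subsets $E$ of the closed unit ball with at most $N$ elements. Define
$$p(W)=\sup\{q>0:\ \sup_N N^{-1/q}\Phi(N)<\infty\},\qquad\sup\emptyset=0.$$
In a Banach lattice, $\nu(E)=\|\bigvee_{w\in E}|w|\|$ for finite $E$, and $p(W)$ is the classical index associated with upper estimates [9, Section 1.f].

**Definition 2.1** *A family $(t_a)_{a\in A}$ of nonnegative numbers is $W$-majorizable if, for every norm-bounded family $(w_a)_{a\in A}$ in $W$, the set $\{t_aw_a:a\in A\}$ has an upper bound in $W$.*

**Lemma 2.2** *(i) If $\operatorname{int}P\neq\emptyset$, then the unit ball has a majorant, $p(W)=\infty$, and every bounded family is $W$-majorizable.*

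*(ii) If $W$ is an infinite dimensional $L^p$, $1\le p<\infty$, then $p(W)=p$, and $(t_a)$ is $W$-majorizable if and only if $\sum t_a^p<\infty$.*

*(iii) If $\Phi(N_0)<N_0^{1/n}$ for some $N_0\ge2$, then $p(W)>n$.*

**Proof.** (i) A large multiple of an interior point of $P$ is a majorant of the unit ball. The other claims follow.

(ii) If $\sum\|v_a\|^p<\infty$, then $(\sum|v_a|^p)^{1/p}$ is a majorant of $\{v_a\}$ of norm $(\sum\|v_a\|^p)^{1/p}$. If the $v_a$ are nonnegative with disjoint supports, every upper bound $u$ satisfies
$$\|u\|^p\ge\sum\|v_a\|^p.\tag{3}$$
The space contains an infinite sequence of disjointly supported nonnegative unit vectors, and a divergent sum has a countable divergent subsum. Both claims follow.

(iii) This is a standard submultiplicativity argument. Split $N_0^{j+1}$ vectors into $N_0$ equal groups, majorize each group, and then majorize the $N_0$ majorants. This gives $\Phi(N_0^{j+1})\le\Phi(N_0)\Phi(N_0^j)$. Choose $q>n$ with $\Phi(N_0)\le N_0^{1/q}$. By monotonicity, $\Phi(N)\le(N_0N)^{1/q}$ for all $N$. ■

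**Lemma 2.3 (Gluing and packing)** *(i) Let $0<\beta\le1$. Suppose the maps $g_a:X\to W$ are $\beta$-Hölder with a common constant $H$ and vanish outside pairwise disjoint balls. Then $\sum g_a$ is $\beta$-Hölder with constant $2H$.*

*(ii) If $l_i>0$ and $\sum l_i^n\le1$, then $[0,2]^n$ contains pairwise disjoint open cubes with sides $l_i$.*

**Proof.** (i) At most two terms of $\sum(g_a(x)-g_a(y))$ are nonzero.

(ii) Round each $l_i$ up to a power of $2$. The total volume is then at most $2^n$. Place the cubes on the dyadic grid in order of decreasing size. At each step the occupied region is a union of grid cubes of the current size, and the volume bound leaves a free one. ■

In particular, taking $r_i=\varepsilon\,(i\log^2(i+1))^{-1/n}$ with $\varepsilon$ small, we see that every cube in $R^n$ contains disjoint balls $B(a_i,r_i)$ with
$$r_i\to0,\qquad\sum_i r_i^{\tau}=\infty\quad\text{for every }\tau<n.\tag{4}$$

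## 3 Exact penalization by powers of the distance function

In this section $X=R^n$. Write $s>0$ as $s=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Let $\Lambda^s$ be the class of $C^k$ maps $R^n\to W$ whose derivatives of order $k$ are $\beta$-Hölder on bounded sets. Thus $\Lambda^1$ consists of the locally Lipschitz maps.

Dyadic cubes are taken half-open, and those of side $2^{-i}$ have *level* $i$. A set has *covering exponent* $m\geq 0$ if it meets at most $c2^{im}$ cubes of level $i$ for every $i\ge0$.

**Theorem 3.1 (Exactness of powers of the distance)** *Let $S\subset R^n$ be bounded, let $C\subset S$ be closed in $R^n$, and let $\partial C$ have covering exponent $m$. Suppose that*
$$s\,p(W)>n,\qquad0<\alpha\le1,\qquad\alpha<s-\frac m{p(W)}.\tag{5}$$
*Then $d_C^\alpha$ is exact for every $f\in\Lambda^s$.*

**Proof.** After rescaling, assume that $\operatorname{diam}S\le1$. Choose $0<q<p(W)$ with $sq>n$ and $\alpha<s-m/q$. Any $N$ vectors of norm at most $\delta$ then have a majorant of norm at most $cN^{1/q}\delta$.

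*Step 1: Taylor polynomials.* For $x\in S$, let $x_i$ be the lower corner of the cube of level $i$ containing $x$. Let $T_i^x$ be the Taylor polynomial of $f$ of degree $k$ at $x_i$. On bounded sets,
$$\|f(y)-T_i^x(y)\|\le c|y-x_i|^s.\tag{6}$$
Hence $T_i^x(x)\to f(x)$. Moreover, $D_i^x:=T_{i+1}^x-T_i^x$ has norm at most $c2^{-is}$ on $B(x_i,2^{-i})$. Apply continuous linear functionals and use the equivalence of norms on scalar polynomials of degree at most $k$. This gives
$$D_i^x(y)=\sum_\gamma\big(2^i(y-x_i)\big)^\gamma w^x_{i,\gamma},\qquad\|w^x_{i,\gamma}\|\le c2^{-is},\tag{7}$$
where $\gamma$ runs over the multi-indices of order at most $k$. The coefficients depend only on the cube of level $i+1$ containing $x$.

*Step 2: construction of $e$.* Let $\mathcal Q_j$ be the family of cubes of level $j$ that contain a point $x\in S\setminus C$ with $d_C(x)\le2^{-j}$. For each $Q\in\mathcal Q_j$, choose one such point and a nearest point $z_Q\in C$ to it. Then $z_Q\in\partial C$, and $|z_Q-y|\le2^{1-j}$ for all $y\in Q$.

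Therefore $\mathcal Q_j$ has at most $c2^{jm}$ members. For $i\ge j$, their union consists of at most $c2^{jm+(i-j)n}$ cubes of level $i+1$. So the vectors $w^x_{i,\gamma}$, with $x\in S\cap\bigcup\mathcal Q_j$, have a majorant $u_{ij}$ satisfying
$$\|u_{ij}\|\le c\,2^{(jm+(i-j)n)/q}\,2^{-is}.$$
By (6) we may keep this bound and also require $u_{jj}$ to majorize the vectors $f(z_Q)-T_j^x(z_Q)$, for $Q\in\mathcal Q_j$ and $x\in S\cap Q$. There is only one such vector for each $Q$.

Let $v$ majorize the coefficients of the finitely many polynomials $T_0^x$, and put
$$e=v+\sum_{j\ge0}\sum_{i\ge j}2^{j\alpha}u_{ij}\in P.$$
The series converges absolutely, because its general term has norm at most
$$c\,2^{j(\alpha+m/q-s)}\,2^{(i-j)(n/q-s)}.$$

*Step 3: verification of (2).* Let $x\in S\setminus C$, and choose $j\geq0$ with $2^{-j-1}<d_C(x)\le2^{-j}$. Then $x\in\bigcup\mathcal Q_i$ for every $i\le j$. Let $z=z_Q$, where $x\in Q\in\mathcal Q_j$. Telescoping gives
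$$f(z)-f(x)=[f(z)-T_j^x(z)]+[T_0^x(z)-T_0^x(x)]+\sum_{i<j}[D_i^x(z)-D_i^x(x)]-\sum_{i\ge j}D_i^x(x).$$
Recall that $\pm w\le u$ implies $tw\le|t|u$ for real $t$. The monomials in (7) are bounded by $1$ at $x$. For $i<j$, their values at $x$ and at $z$ differ by at most $c2^{i-j}$. Since $P$ is closed, we obtain
$$f(z)-f(x)\le u_{jj}+c2^{-j}v+c\sum_{i<j}2^{i-j}u_{ii}+c\sum_{i\ge j}u_{ij}.$$
As $\alpha\le1$, we have $2^{i-j}\le2^{\alpha(i-j)}$ for $i\le j$. Thus
$$f(z)-f(x)\le c2^{-j\alpha}e\le c\,d_C(x)^\alpha e.$$
For $x\in C$ take $z=x$. Finally, add a nonzero element of $P$ to $e$ if necessary. ■

None of the three restrictions in (5) can be relaxed.

**Theorem 3.2 (Sharpness)** *Let $W=L^p(R^n)$ with $1<p<\infty$, let $0\le m<n$ be an integer, and put $S=[-2,2]^n$ and $C=[-1,1]^m\times\{0\}^{n-m}$. For $s,\alpha>0$ the following are equivalent.*

*(a) For every $f\in\Lambda^s$ there is $e\in P$ with $\operatorname{Min}(f+d_C^\alpha e,S)=\operatorname{Min}(f,C)$.*

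*(b) $sp>n$, $\alpha\le1$ and $\alpha<s-m/p$.*

**Proof.** Theorem 3.1 and Lemmas 2.1(i) and 2.2(ii) show that (b) implies (a).

Assume (a). By Lemma 2.1(ii), for every $f\in\Lambda^s$ vanishing on $C$ there is $e\in P$ with
$$-f(x)\le d_C(x)^\alpha e\qquad\forall x\in S.\tag{8}$$
Fix a smooth $\theta:R^n\to[0,1]$ that equals $1$ for $|y|\le\frac12$ and $0$ for $|y|\ge1$.

*Proof that $\alpha\le1$.* Let $w>0$, and let $f(x)$ be $-w$ times the last coordinate of $x$. At $(0,\dots,0,t)$, (8) gives $t^{1-\alpha}w\le e$ for $0<t\le1$. This forces $\alpha\le1$.

*Proof that $\alpha<s-m/p$.* Given a sequence of disjoint balls $B(a,r_a)$ with radii tending to $0$, and disjointly supported nonnegative unit vectors $w_a$, put
$$f(x)=-\sum_a r_a^s\,\theta\Big(\frac{x-a}{r_a}\Big)w_a.\tag{9}$$
The series and its derivatives up to order $k$ converge uniformly. Lemma 2.3(i), applied to the derivatives of order $k$, gives $f\in\Lambda^s$.

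Use the centres $a=(2^{-j}\ell,0,\dots,0,2^{-j})$, with $j\ge0$ and $\ell\in\{0,\dots,2^j-1\}^m$, and the radii $r_a=2^{-j}/4$. These balls are disjoint and miss $C$, and $d_C(a)=2^{-j}$. By (8), $4^{-s}2^{-j(s-\alpha)}w_a\le e$. Now (3) gives $\sum_j2^{jm-j(s-\alpha)p}<\infty$, as required.

*Proof that $sp>n$.* Suppose $sp\le n$, and let $u(y)=\sum_{i\ge1}i^{-1}\theta(2^iy)$. Then $u(y)\to\infty$ as $y\to0$. The derivatives of order $l$ of $\theta(2^i\cdot)$ have $L^p$ norm at most $c2^{i(l-n/p)}\le c2^{i(l-s)}$. Hence $u$ belongs to the Sobolev space $W^{k,p}$.

If $\beta<1$, then for $\gamma$ of order $k$,
$$\|\partial^\gamma u(\cdot-h)-\partial^\gamma u\|_p\le c\sum_i2^{-i\beta}\min\{1,2^i|h|\}\le c|h|^\beta.$$
If $\beta=1$, the derivatives of order $k+1$ of the summands are supported in non-overlapping annuli. Since $\sum i^{-p}<\infty$, we get $u\in W^{k+1,p}$. In both cases the map $x\mapsto u(\cdot-x)$ belongs to $\Lambda^s$.

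Let $\chi$ be a smooth function that vanishes on $C$ and equals $1$ on a ball $U\subset S$. Apply (8) to $f(x)=-\chi(x)u(\cdot-x)$. We obtain $u(\cdot-x)\le ce$ for all $x\in U$. Given $t>0$, choose $\delta>0$ with $u>t$ on $B(0,\delta)$. Covering $U$ by countably many balls $B(x,\delta)$ with $x\in U$ shows that $ce>t$ almost everywhere on $U$. Since $t$ is arbitrary, this contradicts $e\in L^p$. ■

**Remark 3.1** In the setting of Theorem 3.2, suppose that
$$\max\{n/p,\,1+m/p\}<s<1+n/p.$$
An example is $n=3$, $m=1$, $p=s=2$. Then $d_C$ itself is exact for all of $\Lambda^s$, although Theorem 1.1 does not apply to this class. Indeed, build the map (9) on the balls (4). Condition (1), applied to the centre and a boundary point of each ball, would give $r_a^{s-1}w_a\le L_fe$. This contradicts (3), because $(s-1)p<n$.

## 4 Exact penalization by merit functions

We return to an arbitrary normed space $X$. Put $\mu=d_C/\psi$ on $S\setminus C$.

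**Definition 4.1 (Majorizable error bound)** *A merit function $\psi$ satisfies condition* (E) *if $\mu$ is bounded and $(\mu(a))_{a\in A}$ is $W$-majorizable for every separated set $A$.*

**Definition 4.2 (Order bounded oscillation)** *A set $Z\subset X$ has property* (B) *if there is $M$ such that*
$$\nu\big(g(T)-g(T)\big)\le M\operatorname{Lip}(g)\operatorname{diam}T$$
*for every nonempty bounded $T\subset Z$ and every Lipschitz $g:T\to W$.*

We use two elementary facts. First, if $A$ is separated, the balls $B(a,d_C(a)/4)$, $a\in A$, are disjoint and miss $C$. Second, since $d_C$ is $1$-Lipschitz, the inequality $\|x-a\|<\frac12\max\{d_C(x),d_C(a)\}$ implies
$$\tfrac12d_C(a)<d_C(x)<2d_C(a),\qquad\|x-a\|<d_C(a).\tag{10}$$

**Lemma 4.1** *Let $U$ be a ball in $X$. Suppose that the range of every Lipschitz map $X\to W$ vanishing outside $U$ has an upper bound. Then $X$ has property* (B).

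**Proof.** We may assume $X\ne\{0\}$. For such a map $g$, upper bounds of $g$ and of $-g$ lie in $P$, and their sum is a majorant of $g(X)$.

We claim that there is $M_0$ with
$$\nu(g(X))\le M_0\operatorname{Lip}(g)\quad\text{for all Lipschitz $g$ vanishing outside }B(0,2).\tag{11}$$
Choose disjoint balls $B(a_k,2r_k)\subset U$, $k\geq1$. If (11) fails, there are $1$-Lipschitz maps $g_k$, vanishing outside $B(0,2)$, with $\nu(g_k(X))>k/r_k$. By Lemma 2.3(i), the map $g=\sum_kr_kg_k((\cdot-a_k)/r_k)$ is Lipschitz. It vanishes outside $U$, yet $\nu(g(X))>k$ for all $k$. This contradiction proves (11).

By translation and scaling, it remains to bound $\nu(g(T))$ uniformly when $0\in T$, $\operatorname{diam}T\le1$, $g(0)=0$ and $\operatorname{Lip}(g)\le1$.

Suppose $\dim X<\infty$. By the theorem of Johnson, Lindenstrauss and Schechtman [8], every $1$-Lipschitz map from a subset of $X$ into a Banach space extends to $X$ with a Lipschitz constant $c_X$ depending only on $\dim X$. Multiply the extension of $g$ by $\min\{1,(2-\|x\|)_+\}$. The product is $3c_X$-Lipschitz, agrees with $g$ on $T$, and vanishes outside $B(0,2)$. By (11), $\nu(g(T))\le3c_XM_0$.

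Suppose $\dim X=\infty$, and let $\kappa$ be the least cardinality of a dense subset of $X$. Fewer than $\kappa$ vectors never span a dense subspace. Riesz's lemma and transfinite induction therefore give $\kappa$ unit vectors at mutual distances greater than $\frac12$. Take a dense set $D\subset T$ of cardinality at most $\kappa$, and assign distinct such vectors $x_t$ to the points $t\in D$. The map
$$x\mapsto\sum_{t\in D}(1-4\|x-x_t\|)_+\,g(t)$$
is $8$-Lipschitz and vanishes outside $B(0,2)$, and its range contains $g(D)$. So $\nu(g(D))\le8M_0$. Since $P$ is closed, $\nu(g(T))\le8M_0$. ■

**Theorem 4.1 (Exact penalty principle for Lipschitz objectives)** *Let $\psi$ be a merit function.*

*(i) If $\psi$ satisfies* (E) *and $S$ has property* (B), *then $\psi$ is exact for every Lipschitz $f:S\to W$. In particular, for each such $f$ there is $e\in P\setminus\{0\}$ with*
$$\operatorname{Min}(f+L\psi e,S)=\operatorname{Min}(f,C)\qquad\forall L>1.$$

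*(ii) Conversely, if $\psi$ is exact for every Lipschitz $f:S\to W$, then it satisfies* (E). *If in addition $\psi$ is bounded on some ball contained in $S\setminus C$, then $X$, and hence $S$, has property* (B).

**Proof.** (i) Assume $S\ne C$ and put $\mu_0=\sup\mu$. Partition $S\setminus C$ into the sets
$$E_k=\{x:\ 2^{-k-1}\mu_0<\mu(x)\le2^{-k}\mu_0\},\qquad k\ge0.$$
Start with $A_{-1}=\emptyset$. By Zorn's lemma, choose successively a maximal separated set $A_k$ with $A_{k-1}\subset A_k\subset A_{k-1}\cup E_k$. The union $A=\bigcup A_k$ is separated.

Let $x\in E_k$. By maximality there is $a\in A_k$, possibly $a=x$, that satisfies (10). Also $\mu(a)>2^{-k-1}\mu_0\ge\mu(x)/2$. Thus every $x\in S\setminus C$ admits $a\in A$ with
$$\|x-a\|<d_C(a),\qquad\psi(a)=\frac{d_C(a)}{\mu(a)}\le4\psi(x).\tag{12}$$

For each $a\in A$ choose $z_a\in C\cap B(a,2d_C(a))$. Apply (B) to $f$ on $S\cap B(a,2d_C(a))$. This gives $u_a\in P$ with $\|u_a\|\le c\,d_C(a)$ and
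$$f(z_a)-f(y)\le u_a\qquad\forall y\in S\cap B(a,2d_C(a)).$$
The family $w_a=u_a/d_C(a)$ is bounded. By (E) there is $e$ with $\mu(a)w_a\le e$ for all $a\in A$, that is, $u_a\le\psi(a)e$. Then $e\in P$, and we may enlarge it so that $e\ne0$. For $x$ and $a$ as in (12),
$$f(z_a)\le f(x)+\psi(a)e\le f(x)+4\psi(x)e.$$
So (2) holds with the vector $4e$, and Lemma 2.1(i) applies.

(ii) If $f$ vanishes on $C$, then (2) says that $-f\le\psi e$ on $S$. We use this three times.

First take $f=-d_Cw$ with $w>0$. Then $\mu(x)w\le e$ for all $x\in S\setminus C$. If $\mu$ were unbounded, closedness of $P$ would give $w\le0$, which is impossible.

Next let $A$ be separated and let $(w_a)_{a\in A}$ be bounded. By Lemma 2.3(i), the map
$$f(x)=-\sum_{a\in A}\big(\tfrac14d_C(a)-\|x-a\|\big)_+w_a$$
is Lipschitz, and it vanishes on $C$. Evaluation at $a$ gives $\mu(a)w_a\le4e$. This proves (E).

Finally, suppose $\psi\le c$ on a ball $U\subset S\setminus C$. If $g:X\to W$ is Lipschitz and vanishes outside $U$, the choice $f=-g|_S$ gives $g\le ce$ on $X$. Lemma 4.1 yields (B). ■

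We now make property (B) explicit.

**Theorem 4.2 (The role of the dimension)** *(i) If $\operatorname{int}P\ne\emptyset$, or if $X$ is finite dimensional with $\dim X<p(W)$, then $X$ has property* (B).

*(ii) If $W$ is a Banach lattice and $2\le\dim X<\infty$, then $X$ has property* (B) *if and only if $\dim X<p(W)$.*

*(iii) If $W$ is separable and $\dim X=\infty$, then $X$ has property* (B) *if and only if $\operatorname{int}P\ne\emptyset$.*

**Proof.** Property (B) is unchanged by passing to an equivalent norm. In finite dimensions we may therefore take $X=R^n$ with $n\geq1$.

(i) The first case follows from Lemma 2.2(i). In the second, let $g$ be Lipschitz and vanish outside a ball $U$. Pick $x_0\notin U$. Apply Theorem 3.1 to $f=-g$, with $S=U\cup\{x_0\}$, $C=\{x_0\}$, $s=1$, $m=0$ and $\alpha=\frac12$. It gives $g(x)\le|x-x_0|^{1/2}e\le ce$ on $U$. Now apply Lemma 4.1.

(ii) By (i), only necessity needs proof. Suppose $R^n$ has property (B) with constant $M$. We first show that, for finitely many $w_i\in P$ with $\|w_i\|\le1$ and numbers $t_i\ge0$,
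$$\Big\|\bigvee_it_iw_i\Big\|\le8M\Big(\sum_it_i^n\Big)^{1/n}.\tag{13}$$
We may assume that all $t_i>0$ and $\sum t_i^n=1$. By Lemma 2.3(ii), $T=[0,2]^n$ contains disjoint balls $B(a_i,t_i/2)$. The map $x\mapsto\sum_i(t_i/2-|x-a_i|)_+w_i$ is $2$-Lipschitz, vanishes at $0$, and equals $t_iw_i/2$ at $a_i$. Property (B) on $T$ gives (13).

Estimate (13) shows only that $p(W)\ge n$. To obtain strict inequality we apply (B) a second time. Let $N\ge2$ and $G=\{1,\dots,N\}^n$, and let $w_y\in P$, $y\in G$, have norm at most $1$. Put
$$\eta(t)=\big(\log N-\log\max\{1,t\}\big)_+,\qquad g(x)=\bigvee_{y\in G}\eta(|x-y|)\,w_y.$$
For $|x-x'|\le1$, the numbers $t_y=\big|\eta(|x-y|)-\eta(|x'-y|)\big|$ satisfy
$$t_y\le\frac{3|x-x'|}{1+|x-y|},\qquad t_y=0\ \text{ if }|x-y|>N+1.$$
Hence $\sum_yt_y^n\le c|x-x'|^n\log N$. In the lattice $W$ we have $|g(x)-g(x')|\le\bigvee_yt_yw_y$. By (13) and subdivision of segments,
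$$\operatorname{Lip}(g)\le c(\log N)^{1/n}.$$

On the other hand, $g(y)\ge(\log N)w_y$ for $y\in G$, and $g(-N,\dots,-N)=0$. Property (B) on $[-N,N]^n$ therefore gives
$$(\log N)\Big\|\bigvee_{y\in G}w_y\Big\|\le cN(\log N)^{1/n}.$$
Thus $\Phi(N^n)\le cN(\log N)^{1/n-1}$. Since $n\ge2$, this is less than $N$ for large $N$. Lemma 2.2(iii) gives $p(W)>n$.

(iii) Again only necessity needs proof. Choose unit vectors $x_k\in X$ at mutual distances at least $\frac12$, and a sequence $(w_k)$ dense in the unit ball of $W$. The map defined by $g(0)=0$ and $g(x_k)=w_k$ is Lipschitz. By (B) and closedness of $P$, the unit ball of $W$ has an upper bound $u$. Then $u\in\operatorname{int}P$. ■

**Proof of Theorem 1.2.** Combine Theorem 4.1, Theorem 4.2(ii) and Lemma 2.2(ii). ■

**Remark 4.1** If $\operatorname{int}P\ne\emptyset$, then (B) is automatic and (E) is the usual global error bound $d_C\le c\psi$. Up to scaling, this is the hypothesis on $\psi$ in Theorem 1.1.

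At the other extreme, let $X$ be infinite dimensional, let $W$ be separable with $\operatorname{int}P=\emptyset$, and let $S\setminus C$ have an interior point. Then no continuous merit function is exact for all Lipschitz objectives.

In cases not decided by Theorem 4.2, the characterization in Theorem 4.1 remains valid, but we do not reduce (B) to a simpler condition.

## 5 Consequences for constrained optimization problems

We first specialize condition (E) to powers of the distance. This includes an endpoint exponent that Theorem 3.1 does not reach for general $C$.

**Corollary 5.1** *Let $X=R^n$ and let $W$ be an infinite dimensional $L^p$ space with $n<p<\infty$.*

*(i) If $S$ is bounded, then $d_C^{1-n/p}$ is exact for every Lipschitz $f:S\to W$.*

*(ii) If $S$ is a closed cube and $0<\alpha\le1$, then $d_C^\alpha$ is exact for every Lipschitz $f:S\to W$ if and only if*
$$\int_{S\setminus C}d_C(x)^{(1-\alpha)p-n}\,dx<\infty.$$

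*(iii) Every closed cube $S$ contains a nonempty compact set $C$ such that no $d_C^\alpha$ with $\alpha>1-n/p$ is exact for all Lipschitz objectives.*

**Proof.** Property (B) holds by Theorem 4.2(i). For bounded $S$ and $\alpha\le1$, the function $\mu=d_C^{1-\alpha}$ is bounded. By Theorem 4.1 and Lemma 2.2(ii), exactness for all Lipschitz objectives is then equivalent to
$$\sum_{a\in A}d_C(a)^{(1-\alpha)p}<\infty\quad\text{for every separated }A.\tag{14}$$
Condition (14) is also necessary when $\alpha>1$.

(i) The balls $B(a,d_C(a)/4)$ are disjoint and lie in a bounded set. Hence $\sum d_C(a)^n<\infty$.

(ii) Each of these balls meets $S$ in a set of volume at least $c\,d_C(a)^n$, on which $d_C$ is within a factor $2$ of $d_C(a)$. So the sum in (14) is at most a constant times the integral.

Conversely, take a maximal separated set $A$, which is countable. For $a\in A$, the points $x$ satisfying (10) form a set of volume at most $(2d_C(a))^n$, and these sets cover $S\setminus C$. So the integral is at most a constant times the sum.

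(iii) Remove from $S$ the open balls (4), and let $C$ be the remainder. The centres form a separated set with $d_C(a_i)=r_i$. Since $(1-\alpha)p<n$, condition (14) fails. ■

Finally, consider the problem
$$\text{“min”}\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in S,$$
where $S\subset R^n$ is compact and $g,h$ are continuous maps into finite dimensional spaces. Let $C\neq\emptyset$ be its feasible set, and put $r(x)=\|h(x)\|_1+\|g(x)_+\|_1$. The next result carries the scalar statement [12, Theorem 5.3], for $X=R^n$, over to vector objectives that need not be $K$-Lipschitz.

**Corollary 5.2** *Suppose that every point of $C$ has a neighborhood in $S$ on which $d_C$ is at most a constant multiple of $r$. Assume one of the following.*

*(a) $W$ is an infinite dimensional $L^p$ with $n<p<\infty$, $f$ is Lipschitz on $S$, and $\alpha=1-n/p$.*

*(b) $f\in\Lambda^s$, $\partial C$ has covering exponent $m$, and (5) holds.*

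*Then there is $e\in P\setminus\{0\}$ such that $\operatorname{Min}(f+Lr^\alpha e,S)=\operatorname{Min}(f,C)$ for all $L>1$.*

**Proof.** Finitely many of the neighborhoods, which we may take open, cover $C$. On the compact remainder of $S$, the function $r$ is bounded away from zero. Hence $d_C\le cr$ on $S$. By Corollary 5.1(i) or Theorem 3.1, $d_C^\alpha$ is exact for $f$, and therefore so is $r^\alpha$. Apply Lemma 2.1(i). ■
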